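\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\title{Forward-backward dynamical systems for mixed variational inequalities: the price of assuming strong monotonicity only for the sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the first order forward-backward dynamical system for the inclusion $0\in\partial f(x)+Bx$ in a real Hilbert space. Here $f$ is proper, convex and lower semicontinuous, $B$ is monotone and $\frac1\beta$-Lipschitz continuous and, as in the work of Bo\c t and Csetnek, only the sum $\partial f+B$ is assumed to be $\rho$-strongly monotone. Let $\kappa=1/(\rho\beta)\geq1$. We prove that trajectories starting in the domain of $f$ converge exponentially for every step size $\eta$, and we construct finite-dimensional examples that limit the exponent. The worst-case exponent is of order $\eta\rho$ for $\eta\leq\beta$. It is of order $\kappa^{-1}(\beta/\eta)^{1/3}$, up to a logarithmic factor, for $\beta\leq\eta\leq\kappa^{3/2}\beta$, and of exact order $\kappa^{-3/2}$ for $\eta\geq\kappa^{3/2}\beta$. In this last range the exponent is at least $1/2$ as soon as one of the two summands is itself $\rho$-strongly monotone.

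\section{Introduction and preliminaries}\label{sec1}

This paper deals with the speed at which forward-backward dynamics solve the mixed variational inequality
\begin{equation}\label{prob}
\mbox{find } x^*\in\HH \mbox{ such that } 0\in\partial f(x^*)+Bx^*,
\end{equation}
under the following hypotheses.
\begin{itemize}
\item[(H)] $\HH$ is a real Hilbert space, $f:\HH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $B:\HH\to\HH$ is monotone and $\frac1\beta$-Lipschitz continuous, and $\partial f+B$ is $\rho$-strongly monotone, where $\rho,\beta>0$ and $\rho\beta\leq1$.
\end{itemize}
The last inequality can always be arranged by decreasing $\rho$. For a step size $\eta>0$ we consider the dynamical system
\begin{equation}\label{syst}\left\{
\begin{array}{l}
\dot x(t)=\prox_{\eta f}\big(x(t)-\eta B(x(t))\big)-x(t)\\
x(0)=x_0,
\end{array}\right.\end{equation}
and we put
$$\kappa:=\frac1{\rho\beta}\geq1,\qquad \ell:=\frac\eta\beta.$$
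Multiplying the vector field by a locally integrable relaxation function $\lambda\geq0$ only replaces $t$ by $\int_0^t\lambda(s)ds$ in the results below, so we take $\lambda\equiv1$.

When $B$ is a gradient, \eqref{syst} goes back to Antipin \cite{antipin}, Bolte \cite{bolte} and Abbas and Attouch \cite{abbas}. In that case Gokhale, Davydov and Bullo \cite{gokhale} obtained exponential rates, without a step size restriction, from a proximal Polyak-\L ojasiewicz inequality. When $f$ is an indicator function, \eqref{syst} is the globally projected dynamical system, for which the regularized gap function of Fukushima \cite{fukushima} is a standard source of Lyapunov functions (see \cite{xia,papp}). For general $f$ and $\rho$-strongly monotone $B$, the system and a fixed-time variant are treated in \cite{garg} for $\eta<2\rho\beta^2$.

Bo\c t and Csetnek \cite{bc} showed that neither summand has to be strongly monotone. They allowed any maximally monotone operator $A$ in place of $\partial f$, assumed strong monotonicity only for $A+B$, and proved that
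$$\|x(t)-x^*\|^2\leq\|x_0-x^*\|^2\exp(-Ct).$$
Their conditions force $\ell<4/\kappa$, and their exponent satisfies $C<2\eta\rho<8/\kappa^2$. The hypothesis on the sum has recently been taken up for stochastic inertial systems in \cite{meher}, where the basic residual estimates hold in the same range of step sizes. For general $A$ a restriction of this order is needed: if $\HH=\C$, $A=\rho-\frac i{2\beta}$, $B=\frac i\beta$, $\kappa\geq4$ and $\ell\geq6/\kappa$, then every nonzero trajectory is unbounded.

Our aim is to determine how far the first order result of \cite{bc} can be improved for $A=\partial f$. Let $C^*(\ell,\kappa)$ be the supremum of all $C$ such that $\|x(t)-x^*\|^2=O(\exp(-Ct))$ for all data fulfilling (H) and all $x_0\in\dom f$. Define
$$R(\ell,\kappa):=\begin{cases}\ell/\kappa,& 0<\ell\leq1,\\ \ell^{-1/3}/\kappa,&1\leq\ell\leq\kappa^{3/2},\\ \kappa^{-3/2},&\ell\geq\kappa^{3/2}.\end{cases}$$
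Theorems \ref{th-rate} and \ref{th-slow} show that, up to universal constants,
\begin{equation}\label{main}
C^*\asymp R\ \mbox{ if } \ell\leq1 \mbox{ or } \ell\geq\kappa^{3/2},\qquad
\frac{R}{\ln^{2/3}(e\ell)}\lesssim C^*\lesssim R\ \mbox{ if } 1\leq\ell\leq\kappa^{3/2}.
\end{equation}
Thus every step size is admissible. The order $\kappa^{-2}$ of \cite{bc} improves to $\kappa^{-1}$ at $\eta=\beta$, and no step size guarantees a better order. Beyond this point the worst-case exponent deteriorates, until it settles at $\kappa^{-3/2}$.

The deterioration is caused by the hypothesis on the sum. If $f$ is $\rho$-strongly convex or $B$ is $\rho$-strongly monotone, the exponent is at least $\eta\rho/(1+\eta\rho)$, whatever the Lipschitz constant (Remark \ref{rem-one}). Moreover, our slow examples arise from such fast ones by moving a smooth convex term from the forward step into the backward step (Remark \ref{rem-split}). We know of no earlier result that separates the two hypotheses in terms of convergence rates for \eqref{syst}.

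We close the section with notation and some standard facts, for which we refer to \cite{bauschke}. We write $u\lesssim v$ if $u\leq cv$ with a universal constant $c>0$, and $u\asymp v$ if $u\lesssim v\lesssim u$. We set $\Delta_hu(t)=u(t+h)-u(t)$ and denote by $\|\cdot\|_2$ the $L^2$-norm on $\R$. One has $p=\prox_{\eta f}(z)$ if and only if $(z-p)/\eta\in\partial f(p)$. The Moreau envelope $f_\epsilon$ is convex and differentiable, with $\nabla f_\epsilon=(\id-\prox_{\epsilon f})/\epsilon$. For $z\in\dom f$ one has $f_\epsilon(z)\to f(z)$ and $\prox_{\epsilon f}(z)\to z$ as $\epsilon\downarrow0$. Under (H), problem \eqref{prob} has exactly one solution $x^*$. The vector field in \eqref{syst} is $(2+\ell)$-Lipschitz continuous, so the system has a unique global solution, and $\dot x$ is locally Lipschitz continuous. Finally, the regularized gap function is
$$G(x):=\max_{z\in\HH}\Big\{\ip{Bx}{x-z}+f(x)-f(z)-\frac1{2\eta}\|x-z\|^2\Big\},\qquad x\in\dom f.$$

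\section{Convergence rates for arbitrary step sizes}\label{sec2}

In this section (H) holds and $x_0\in\dom f$. We replace $(f,B)$ by $(\beta f,\beta B)$ and use $\ell t$ as the new time variable, denoting derivatives with respect to it by primes. Then $B$ is $1$-Lipschitz continuous, $\partial f+B$ is $\frac1\kappa$-strongly monotone, and \eqref{syst} becomes
\begin{equation}\label{norm}
x'+a+b=0,\qquad b=Bx,\qquad a\in\partial f(y),\qquad y=x+\ell x'.
\end{equation}
All these functions of time are locally Lipschitz continuous, and almost everywhere
\begin{equation}\label{acc}
\|b'\|\leq\|x'\|,\qquad\ip{b'}{x'}\geq0,\qquad\|x''\|\leq(1+2/\ell)\|x'\|.
\end{equation}
The subgradient inequalities at $y(s)$ and $y(t)$ show that $f\circ y$ is locally Lipschitz continuous, with derivative $\ip a{y'}$. Let $\Psi$ be a real solution of
$$\Psi+\ell\Psi'=f(y),\qquad\Psi(0)\geq f(x_0),$$
and define
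\begin{gather*}
\varepsilon(s,t):=\Psi(s)-f(y(t))-\ip{a(t)}{x(s)-y(t)},\qquad D(t):=\varepsilon(t,t),\\
D_0:=\Psi-f(x),\qquad V:=\frac12\|x'\|^2+\frac D\ell,\qquad V_0:=V(0).
\end{gather*}
The function $V$ is a variant of Fukushima's gap function which avoids differentiating $f\circ x$. If $\Psi(0)=f(x_0)$, then $\ell^2V_0$ equals the quantity $\eta G(x_0)$ of the original problem.

\begin{lemma}\label{l-energy}
One has $\varepsilon\geq0$, $0\leq D_0\leq D$ and, almost everywhere,
\begin{equation}\label{energy}
V'=-\ip{b'}{x'}-D/\ell^2.
\end{equation}
In particular, $V$ is nonincreasing, $\|x'\|^2\leq2V_0$, $\int_0^\infty\ip{b'}{x'}\leq V_0$ and $\int_0^\infty D\leq\ell^2V_0$. Moreover, for every $h>0$,
\begin{equation}\label{chord0}
\int_0^\infty\Big(\varepsilon(t+h,t)+\ip{\Delta_hb(t)}{\Delta_hx(t)}\Big)dt\leq(2\ell^2+h^2)V_0.
\end{equation}
\end{lemma}

\begin{proof}
For $t,h\geq0$ we have
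\begin{equation}\label{voc}
x(t+h)=e^{-h/\ell}x(t)+\frac1\ell\int_t^{t+h}e^{-(t+h-u)/\ell}y(u)\,du,
\end{equation}
and the same formula links $\Psi$ to $f(y)$. Jensen's inequality gives $D_0\geq0$, and the subgradient inequality gives $\varepsilon(s,t)\geq D_0(s)$. Next,
\begin{equation}\label{Dform}
D=\ell\big(\ip a{x'}-\Psi'\big).
\end{equation}
Differentiating the definition of $D$, we get $D'=\Psi'-\ip a{x'}+\ell\ip{a'}{x'}=-D/\ell+\ell\ip{a'}{x'}$. Since $x''+a'=-b'$, this proves \eqref{energy}. Finally,
\begin{gather}
\varepsilon(t+h,t)+\varepsilon(t,t+h)=D(t)+D(t+h)+\ip{\Delta_ha}{\Delta_hx},\nonumber\\
\ip{\Delta_ha}{\Delta_hx}+\ip{\Delta_hb}{\Delta_hx}=-\frac12\frac d{dt}\|\Delta_hx\|^2.\label{incr}
\end{gather}
Combining these identities, integrating and using $\frac12\|\Delta_hx(0)\|^2\leq h^2V_0$ yields \eqref{chord0}.
\end{proof}

If $V_0=0$, then $V$ vanishes identically, so from now on we assume $V_0>0$.

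\begin{remark}\label{rem-one}
For comparison, we record what the usual gap function argument gives when the modulus is split between the summands. Suppose that, in the original problem, $f$ is $\rho_1$-strongly convex and $B$ is $\rho_2$-strongly monotone, with $\rho_1,\rho_2\geq0$ and $\rho_1+\rho_2=\rho$. Then $D/\ell\geq\frac12\eta\rho_1\|x'\|^2$. For $C=\eta\rho/(1+\eta\rho)$, identity \eqref{energy} implies
$$-\ell V'\geq\eta\rho_2\|x'\|^2+\frac D\ell\geq\frac{(1-C)\eta\rho}2\|x'\|^2+C\frac D\ell=CV.$$
Hence, in the original time, $\|\dot x(t)\|^2$ and $\|x(t)-x^*\|^2$ are $O(\exp(-Ct))$.
\end{remark}

Under (H) alone this argument breaks down, because \eqref{energy} involves $B$ at $x$ and $\partial f$ at the different point $y$. We apply the strong monotonicity of the sum on short chords of the trajectory instead.

\begin{lemma}\label{l-chord}
For $0<h\leq\frac19\min\{1,\ell\}$ one has
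\begin{equation}\label{chord}
\int_0^\infty\|x'\|^2\lesssim\kappa\left(\frac1{h^2}\int_0^\infty\ip{\Delta_hb}{\Delta_hx}+\frac{\ell V_0}h\right).
\end{equation}
In particular,
\begin{equation}\label{crude}
\int_0^\infty\|x'\|^2\lesssim\kappa\max\{1,\ell^2\}V_0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\geq0$ and put $z_s=x(t)+s\Delta_hx(t)$, $\varphi(s)=f(z_s)$, $\theta=e^{-h/\ell}$ and $p=1/(1-\theta)$. By \eqref{voc}, $z_p$ is a weighted mean of $y$ over $[t,t+h]$, and Jensen's inequality gives
$$(1-\theta)\varphi(p)\leq\Psi(t+h)-\theta\Psi(t).$$
By convexity, $\varphi(s)\geq\varphi(1)-(1-s)\frac{\varphi(p)-\varphi(1)}{p-1}$ for $0\leq s\leq1$. Therefore
$$\Xi:=\varphi(0)+\varphi(1)-\varphi(\tfrac13)-\varphi(\tfrac23)\leq\varphi(0)-\varphi(1)+\frac{\varphi(p)-\varphi(1)}{p-1}\leq\frac{D_0(t+h)}\theta-D_0(t).$$

To bound $\Xi$ from below, let $u_j=\prox_{\epsilon f}(z_{j/3})$ and $v_j=\nabla f_\epsilon(z_{j/3})\in\partial f(u_j)$ for $j=1,2$. Then
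\begin{align*}
f_\epsilon(z_0)+f_\epsilon(z_1)-f_\epsilon(z_{1/3})-f_\epsilon(z_{2/3})&\geq\ip{v_2-v_1}{z_{2/3}-z_{1/3}}\geq\ip{v_2-v_1}{u_2-u_1}\\
&\geq\frac1\kappa\|u_2-u_1\|^2-\ip{Bu_2-Bu_1}{u_2-u_1}.
\end{align*}
We let $\epsilon\downarrow0$ and use that $s\mapsto\ip{Bz_s}{\Delta_hx(t)}$ is nondecreasing. This gives
$$\frac1{9\kappa}\|\Delta_hx(t)\|^2\leq\frac13\ip{\Delta_hb(t)}{\Delta_hx(t)}+\frac{D_0(t+h)}\theta-D_0(t).$$
The integral over $[0,\infty)$ of the last two terms is at most $(e^{h/\ell}-1)\int_0^\infty D_0\leq2h\ell V_0$.

By \eqref{acc} and Gronwall's lemma, $\|x'(t+u)-x'(t)\|\leq(e^{1/3}-1)\|x'(t)\|$ for $0\leq u\leq h$. Hence $\|\Delta_hx\|\geq\frac h2\|x'\|$, and \eqref{chord} follows. The largest admissible $h$, together with \eqref{chord0}, gives \eqref{crude}.
\end{proof}

In the next three lemmas we assume $\ell\geq1$. We extend the trajectory to $t<0$ by $x(t)=x_0+(e^t-1)x'(0)$, and put $b=Bx$ and $a=-x'-b$ there. Then $x'$ is Lipschitz continuous and square integrable on $\R$, and $\|b'\|\leq\|x'\|$, $\|x''\|\leq3\|x'\|$ and $\|a'\|\leq4\|x'\|$ almost everywhere. The contribution of negative times is controlled by
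\begin{equation}\label{neg}
\int_{-\infty}^0\|x'\|^2\leq V_0,\qquad\int_{-\infty}^0\Big(\int_t^{t+h}\|x'\|\Big)^2dt\leq h^2\int_{-\infty}^h\|x'\|^2\leq h^2(1+2h)V_0\quad(h>0).
\end{equation}
We set
$$q(h):=\int_\R\ip{\Delta_hb}{\Delta_hx},\qquad d:=\int_\R\ip{b'}{x'}\leq2V_0.$$
The function $q$ is even, and $0\leq q(h)\leq h^2\|x'\|_2^2$. Lemma \ref{l-chord} implies
\begin{equation}\label{chord1}
\|x'\|_2^2\lesssim\kappa\left(\frac{q(h)}{h^2}+\frac{\ell V_0}h\right)\qquad\mbox{for } 0<h\leq\tfrac19.
\end{equation}
It remains to estimate $q(h)$ for small $h$. The main tool is the next lemma, which combines the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{bss} with the Lipschitz continuity of $B$ away from the trajectory.

\begin{lemma}\label{l-transport}
For every probability measure $\pi$ on $\R$ with finite second moment,
$$\|\pi*b-B(\pi*x)\|_2^2\leq2\iint q(u-u')\,d\pi(u)\,d\pi(u').$$
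\end{lemma}

\begin{proof}
Fix $t$ and let $\bar x=(\pi*x)(t)$, $\bar b=(\pi*b)(t)$ and
$$\epsilon=\frac12\iint\ip{b(t-u)-b(t-u')}{x(t-u)-x(t-u')}\,d\pi(u)\,d\pi(u').$$
For every $z\in\HH$, monotonicity gives
$$0\leq\int\ip{b(t-u)-Bz}{x(t-u)-z}\,d\pi(u)=\epsilon+\ip{\bar b-Bz}{\bar x-z}.$$
Take $z=\bar x+w/2$ with $w=\bar b-B\bar x$. Then $\epsilon\geq\frac12\ip{w+B\bar x-Bz}w\geq\frac14\|w\|^2$. Integration in $t$ completes the proof.
\end{proof}

\begin{lemma}\label{l-large}
For every $h>0$ one has $q(h)\lesssim h^2V_0+h^4\|x'\|_2^2$.
\end{lemma}

\begin{proof}
Denote the right-hand side by $\mu(h)$ and let $\Theta=\sup_{h>0}q(h)/\mu(h)$, which is finite. Let $\pi$ have the density $(h-|u|)_+/h^2$. Writing the increments as integrals and integrating by parts, we obtain
$$q(h)=h^2\int_\R\ip{\pi*b'}{x'}=h^2d-h^2\int_\R\ip{\pi*b-b}{x''}.$$
Since $\pi$ has mean zero and variance $h^2/6$, Taylor's formula gives $\|\pi*x-x\|_2\leq\frac{h^2}{12}\|x''\|_2\leq h^2\|x'\|_2$. By Lemma \ref{l-transport} and $\mu(2h)\leq16\mu(h)$,
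$$\|\pi*b-b\|_2\leq h^2\|x'\|_2+\sqrt{32\,\Theta\mu(h)}.$$
As $h^2\|x''\|_2\leq3h^2\|x'\|_2\leq3\sqrt{\mu(h)}$, we get $q(h)\leq(3+17\sqrt\Theta)\mu(h)$. Thus $\Theta\leq3+17\sqrt\Theta$, that is, $\Theta\lesssim1$.
\end{proof}

The following estimate is needed only for the middle range in \eqref{main}.

\begin{lemma}\label{l-middle}
There is a universal constant $n_0\geq1$ such that $q(2^{-n})\lesssim n^2\ell^2\,2^{-4n}V_0$ for every integer $n\geq n_0$ with $2^n\leq\ell$.
\end{lemma}

\begin{proof}
Put
$$W=\ell^2V_0,\qquad\Theta=\sup_{h>0}\frac{q(h)}{h^4+4^{-n}h^2}<+\infty,\qquad k(h)=\int_\R\ip{\Delta_ha}{\Delta_hx'}.$$
It suffices to show that $\Theta\lesssim n^2W$.

\emph{Step 1: bounds in the time domain.} Let $k_+(h)$ be the part of $k(h)$ coming from $t\geq0$. The monotonicity of $\partial f$ and \eqref{incr} give
$$\ell\ip{\Delta_ha}{\Delta_hx'}\geq-\ip{\Delta_ha}{\Delta_hx}\geq\frac12\frac d{dt}\|\Delta_hx\|^2\qquad(t\geq0,\ h>0),$$
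so $k_+(h)\geq-h^2V_0$. By \eqref{Dform}, $\ip{a(s)-a(t)}{x'(s)}=\partial_s\varepsilon(s,t)+D(s)/\ell$ for $s,t\geq0$. Hence, for $H>0$,
$$\int_0^Hk_+=\iint_{s,t\geq0,\ |s-t|\leq H}\ip{a(s)-a(t)}{x'(s)}\,ds\,dt\leq\int_0^\infty\varepsilon(t+H,t)\,dt+2H\ell V_0.$$
Also $|k(h)-k_+(h)|\leq12h^2(1+2h)V_0$ by \eqref{neg}. Together with \eqref{chord0} and \eqref{neg}, these bounds give
\begin{equation}\label{time}
-k(h)\lesssim h^2(1+h)V_0,\qquad\int_0^H|k|\lesssim(1+H)^4W,\qquad q(h)\lesssim(1+h)^3W.
\end{equation}

\emph{Step 2: low frequencies.} Let $v$ and $w$ be the unitary Fourier transforms of $x'$ and $b'$, with values in the complexification of $\HH$, and let $\omega_h(\xi)=2-2\cos h\xi$. By Plancherel's theorem,
$$q(h)=\int\omega_hQ,\qquad d=\int\xi^2Q,\qquad k(h)=\int\omega_hK,$$
where
$$Q=\frac{\re\ip wv}{\xi^2},\qquad K=-\|v\|^2-\re\Big\langle\frac w{i\xi},v\Big\rangle.$$
Both $Q$ and $K$ are integrable against $\min\{1,\xi^2\}$. An even real function $g\in C_c^\infty(\R)$ with $g(0)=0$ can be written as $g=\int_0^\infty\psi(h)\omega_h\,dh$, where $\psi(h)=-\frac1{2\pi}\int g(\xi)\cos h\xi\,d\xi=O((1+h)^{-6})$. So \eqref{time} and Fubini's theorem give
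\begin{equation}\label{low}
\Big|\int gQ\Big|+\Big|\int gK\Big|\leq c_gW,
\end{equation}
where $c_g$ depends only on bounds for the support and the $C^6$-norm of $g$.

\emph{Step 3: dyadic blocks.} Fix a smooth, even, real function $\chi$, supported in $\frac12\leq|\xi|\leq2$, such that the functions $\chi_j=\chi(2^{-j}\cdot)$ satisfy $\sum_{j\in\mathbb Z}\chi_j^2=1$ on $\R\setminus\{0\}$. Put $X_j=\|\chi_jv\|_2$ and $Y_j=\|\chi_jw\|_2$.

Multiplication by $\chi$ corresponds to convolution with a real Schwartz function $\phi$. Write $\phi'=\gamma(\pi^+-\pi^-)$, where $\gamma>0$ and $\pi^\pm$ are probability measures with finite moments of all orders. Let $\pi_j^\pm$ be their images under $u\mapsto2^{-j}u$. Then
$$X_j=2^j\gamma\|\pi_j^+*x-\pi_j^-*x\|_2,\qquad Y_j=2^j\gamma\|\pi_j^+*b-\pi_j^-*b\|_2.$$
We apply Lemma \ref{l-transport} to $\pi_j^\pm$ and bound $q$ either by \eqref{time} or by the definition of $\Theta$. As $B$ is $1$-Lipschitz continuous, we obtain for $j\geq0$
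\begin{equation}\label{block}
Y_j\leq X_j+M_j,\qquad M_j\geq0,\qquad M_j^2\lesssim\min\big\{4^jW,\ (4^{-j}+4^{-n})\Theta\big\}.
\end{equation}

\emph{Step 4: high frequencies of the velocity.} Let $j_0\geq1$ and $\zeta=1-\sum_{j\geq j_0}\chi_j^2\in C_c^\infty(\R)$. For an integer $m\geq1$ put
$$g_m(\xi)=8^m\int_0^{2^{-m}}\omega_h(\xi)\,dh\asymp\min\{\xi^2,4^m\},\qquad\Sigma_m=\sum_{j\geq j_0}4^{\min\{j,m\}}X_j^2<+\infty.$$
By \eqref{time}, $-\int g_mK\lesssim V_0$. The functions $\zeta g_m$ are bounded in $C^6$ uniformly in $m$, so \eqref{low} gives $-\int(1-\zeta)g_mK\leq c(j_0)W$. In view of the formula for $K$ and \eqref{block},
$$\Sigma_m\lesssim c(j_0)W+\sum_{j\geq j_0}4^{\min\{j,m\}}2^{-j}X_j(X_j+M_j),$$
with an implied constant independent of $j_0$. We fix $j_0$ as a universal constant so large that the terms containing $X_j^2$ are absorbed by the left-hand side. Young's inequality, \eqref{block} and $\sum_j\min\{4^jW,4^{-j}\Theta\}\lesssim\sqrt{W\Theta}$ then give
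$$\Sigma_m\lesssim W+\sum_{j\geq j_0}4^{\min\{j,m\}-j}M_j^2\lesssim W+\sqrt{W\Theta}+m4^{-n}\Theta.$$
Let $Z=W+\sqrt{W\Theta}+n4^{-n}\Theta$. Then $\Sigma_m\lesssim(1+m-n)Z$ for $m\geq n$, whence
\begin{equation}\label{l1}
\sum_{j\geq j_0}2^{\min\{j,n\}}X_j\leq\sqrt{n\Sigma_n}+\sum_{j>n}2^{n-j}\sqrt{\Sigma_j}\lesssim\sqrt{nZ}.
\end{equation}

\emph{Step 5: conclusion.} For $h\geq1$ we have $q(h)\lesssim h^4W$ by \eqref{time}. Let $0<h\leq1$ and write $q(h)=h^2d+\int(\omega_h-h^2\xi^2)Q$. The functions $h^{-4}\zeta\cdot(\omega_h-h^2\xi^2)$ are bounded in $C^6$ uniformly in $h$, and
$$|\omega_h-h^2\xi^2|\leq h^2\xi^2\min\{h^2\xi^2,1\}\leq\xi^2(h^4+4^{-n}h^2)\min\{\xi^2,4^n\}.$$
By \eqref{low},
$$q(h)\lesssim h^2V_0+h^4W+(h^4+4^{-n}h^2)\sum_{j\geq j_0}4^{\min\{j,n\}}X_jY_j.$$
Since $4^nV_0\leq W$, estimates \eqref{block} and \eqref{l1} yield $\Theta\lesssim Z+\sqrt{\Theta nZ}$. Consequently,
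$$\Theta\lesssim nZ=nW+n\sqrt{W\Theta}+n^24^{-n}\Theta.$$
For $n\geq n_0$ the last term is absorbed, and $\Theta\lesssim n^2W$ follows.
\end{proof}

The main result of this section is stated in the original variables.

\begin{theorem}\label{th-rate}
There is a universal constant $c_0>0$ with the following property. Assume (H), let $\eta>0$ and $x_0\in\dom f$, and let $x$ be the solution of \eqref{syst}. Then for every $t\geq0$
$$\|x(t)-x^*\|^2\leq\frac{8e\,\eta G(x_0)}{C^2}\exp(-Ct),$$
where
$$C:=\frac{c_0\ell}\kappa\ \mbox{ if } \ell\leq1,\qquad C:=\frac{c_0}\kappa\max\Big\{\kappa^{-1/2},\big(\ell\ln^2(e\ell)\big)^{-1/3}\Big\}\ \mbox{ if } \ell\geq1.$$
\end{theorem}

\begin{proof}
We work with \eqref{norm} and put $T_0=c_0\ell/C$. This number does not depend on $c_0$, and $T_0\geq\ell$. We claim that
\begin{equation}\label{claim}
\int_0^\infty\|x'\|^2\lesssim T_0V_0.
\end{equation}
If $\ell$ is below a fixed universal constant, this follows from \eqref{crude}. So let $\ell$ be large. Lemma \ref{l-large} and \eqref{chord1} give
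$$\|x'\|_2^2\lesssim\kappa h^2\|x'\|_2^2+\kappa\ell V_0/h.$$
Taking for $h$ a small universal multiple of $\kappa^{-1/2}$, we obtain $\|x'\|_2^2\lesssim\kappa^{3/2}\ell V_0$. On the other hand, we can apply Lemma \ref{l-middle} with $2^n\asymp(\ell\ln^2\ell)^{1/3}$ and \eqref{chord1} with $h=2^{-n}$. This gives
$$\|x'\|_2^2\lesssim\kappa\big(n^2\ell^24^{-n}+\ell2^n\big)V_0\lesssim\kappa\ell(\ell\ln^2\ell)^{1/3}V_0.$$
The two bounds together prove \eqref{claim}.

By \eqref{claim} and Lemma \ref{l-energy}, for a suitable $c_0$ we have $\int_0^\infty V\leq TV_0$ with $T=T_0/c_0=\ell/C$. Of the initial value of $\Psi$ we have used only that $\Psi(0)\geq f(x_0)$. We may therefore restart at any time, and $F(t):=\int_t^\infty V\leq TV(t)$ for all $t\geq0$.

We conclude by a standard argument (see \cite{komornik}). From $F\leq-TF'$ we get $F(t)\leq TV_0e^{-t/T}$. Since $V$ is nonincreasing, $TV(t)\leq F(t-T)$ for $t\geq T$, and so $V(t)\leq V_0e^{1-t/T}$ for all $t\geq0$. Choosing $\Psi(0)=f(x_0)$ and returning to the original variables, we arrive at
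$$\|\dot x(t)\|^2\leq2e\,\eta G(x_0)\exp(-Ct).$$
Hence $x(t)$ converges to an equilibrium of \eqref{syst}, which must be $x^*$. The assertion follows from $\|x(t)-x^*\|\leq\int_t^\infty\|\dot x\|$.
\end{proof}

\section{Lower bounds for the convergence rates}\label{sec3}

The examples of this section have a spiral trajectory with two groups of frequencies: a large slow oscillation and a small fast one. The operator $B$ couples the two groups so that the term $\ip{b'}{x'}$ in \eqref{energy} almost vanishes. A convex function that acts weakly on the dynamics then supplies the missing strong monotonicity. Prescribing a rotating orbit and building a convex function around it is a technique known from lower bounds for the heavy-ball method; see the cycles in \cite{goujaud} and the mixtures of spirals in \cite{pasechnyuk}.

We use Kirszbraun's theorem \cite{kirszbraun}: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We also use, for $n\geq2$, the functions
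$$\phi(\tau)=\Big(\frac{\sin(n\tau/2)}{n\sin(\tau/2)}\Big)^2=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\cos k\tau,\qquad\psi(\tau)=\frac{1-\phi(\tau)}{n^2\sin^2(\tau/2)}.$$
Both are even trigonometric polynomials of degree less than $n$. For $|\tau|\leq\pi$ they satisfy
\begin{equation}\label{fejer}
1-\phi(\tau)\asymp\min\{1,n^2\tau^2\},\qquad0\leq\phi(\tau)\lesssim\psi(\tau)\asymp\min\{1,(n\tau)^{-2}\}.
\end{equation}
This follows from the cosine sum for $|\tau|\leq2\pi/n$, and from $\phi(\tau)\leq\pi^2/(n\tau)^2$ otherwise.

\begin{lemma}\label{l-example}
There are universal constants $n_1,c_2\geq1$ with the following property. Let $n,p\geq n_1$ be integers and $0<\sigma\leq p^{-2}$. Then there exist on $\R^{8n-1}$ a real-valued convex function $f_0$, a convex function $f_1$ with $n$-Lipschitz continuous gradient, a monotone and $c_2n$-Lipschitz continuous operator $B$, and a point $x_0\neq0$ such that, for $f=f_0+f_1$:
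\begin{itemize}
\item[(i)] $\nabla f_1+B$, and hence $\partial f+B$, is $\frac{n\sigma}3$-strongly monotone, and $0\in\partial f(0)+B(0)$;
\item[(ii)] the solution of \eqref{syst} with $\eta=1$ satisfies $\|x(t)\|=e^{-rt}\|x_0\|$ for all $t\geq0$, where
$$0<r\leq c_2\,\sigma\Big(\frac1p+\frac{p^2}n\Big).$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $M\geq1$ be a sufficiently large universal constant, and let $n_1\geq8M^2$ be sufficiently large. The implied constants in this proof do not depend on $M$. Put
$$N=pn,\qquad\alpha=\sigma p^2,\qquad\delta=\frac\sigma p+\frac\alpha n=\alpha\Big(\frac1{p^3}+\frac1n\Big).$$
Then $4M^2\delta\leq\alpha\leq1$. Distinguishing the cases $p\leq n^{1/3}$ and $p\geq n^{1/3}$, we also see that $\delta\geq\sigma n^{-1/3}$.

\emph{Step 1: the space and the initial point.} Let $\HH=\C^{2n}\times\C^{2n-1}\times\R$, with its real inner product. We write its elements as $(m,w,\zeta)$, where $m=(m_k)_{1\leq k\leq2n}$ and $w=(w_k)_{|k-N|<n}$. Let $U_\tau$ be the isometry that multiplies the coordinate with index $k$ by $e^{ik\tau}$ and fixes $\zeta$, and let $\Omega$ be its derivative at $\tau=0$. Define $x_0=(m^0,w^0,\zeta^0)$ by $m_k^0=\sqrt{S_k}$, $w_k^0=\sqrt{T_k}$ and $\zeta^0=\sqrt N\|w^0\|$, where
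$$S_k=\frac1{kn(2n+1)},\qquad T_k=\frac\sigma{nk^2}\Big(1-\frac{|k-N|}n\Big).$$
Summing over the respective index sets, we have
\begin{equation}\label{sums}
\sum k^2S_k=1,\qquad\sum k^2T_k\cos k\tau=\sigma\phi(\tau)\cos N\tau.
\end{equation}
Moreover, $n^{-2}\lesssim\|m^0\|^2\lesssim n^{-2}\ln n$ and $\|w^0\|^2\asymp\sigma/N^2$.

We claim that for all $\tau$
\begin{equation}\label{lip}
\|w^0\|^2\leq\sigma\|m^0\|^2,\qquad\|U_\tau w^0-w^0\|^2\leq\sigma\|U_\tau m^0-m^0\|^2.
\end{equation}
The first inequality holds because $p$ is large. For $\frac\pi{2n}\leq|\tau|\leq\pi$ the second one holds for the same reason, since $\|U_\tau m^0-m^0\|^2\gtrsim(1-\phi(\tau))/n^2\gtrsim n^{-2}$. Now let $|\tau|\leq\frac\pi{2n}$. The function $\sinc u=\frac{\sin u}u$ decreases on $[0,\pi]$, and $|\sinc u|\leq\frac1\pi<\sinc\frac\pi2$ for $u\geq\pi$. All indices of $w$ exceed $2n$, so
$$\tau^2\sum k^2T_k\sinc^2\frac{k\tau}2\leq\sigma\tau^2\sinc^2(n\tau)\leq\sigma\tau^2\sum k^2S_k\sinc^2\frac{k\tau}2.$$
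This is the second inequality in \eqref{lip}.

For $u,u'\geq0$ and any $z$ we have $\|uU_\tau z-u'U_{\tau'}z\|^2=(u-u')^2\|z\|^2+uu'\|U_{\tau-\tau'}z-z\|^2$. By \eqref{lip} and Kirszbraun's theorem, there is thus a $\sqrt\sigma$-Lipschitz map $\Phi:\C^{2n}\to\C^{2n-1}$ with
$$\Phi(uU_\tau m^0)=uU_\tau w^0\qquad\forall u\geq0,\ \forall\tau\in\R.$$

\emph{Step 2: the operator $B$ and the function $f_1$.} Let $P$ be the projection onto the circular cone $\{(w,\zeta):\sqrt N\|w\|\leq\zeta\}$. For a real diagonal matrix $\Gamma$, to be chosen in Step 3, define
\begin{align*}
B(m,w,\zeta)&=\big(n\sigma m+i\Gamma m,\ n(w-2\Phi(m)),\ 0\big)+n\big(0,(\id-P)(w,\zeta)\big),\\
f_1(m,w,\zeta)&=\frac n2\|P(w,\zeta)\|^2.
\end{align*}
By Moreau's decomposition, $\|P(\cdot)\|$ is the distance to the polar cone. So $f_1$ is convex and $\nabla f_1(m,w,\zeta)=n(0,P(w,\zeta))$.

Consider two points with difference $(\tilde m,\tilde w,\tilde\zeta)$. The inner product of this difference with the increment of the first summand of $B$ is at least $n(\sqrt\sigma\|\tilde m\|-\|\tilde w\|)^2$. The second summand is monotone, so $B$ is monotone. For $\nabla f_1+B$ the corresponding inner product is at least
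$$n\big(\sqrt\sigma\|\tilde m\|-\|\tilde w\|\big)^2+n\|\tilde w\|^2+n\tilde\zeta^2\geq n\Big(\frac\sigma3\|\tilde m\|^2+\frac12\|\tilde w\|^2+\tilde\zeta^2\Big).$$
This proves the strong monotonicity in (i). Furthermore, $B$ is $(\|\Gamma\|+5n)$-Lipschitz continuous and, for $u\geq0$,
\begin{equation}\label{equiv}
\begin{gathered}
Bx_0=\big((n\sigma+i\Gamma)m^0,-nw^0,0\big),\\
B(uU_\tau x_0)=uU_\tau Bx_0,\qquad\nabla f_1(uU_\tau z)=uU_\tau\nabla f_1(z).
\end{gathered}
\end{equation}

Let $y_0=x_0+\Omega x_0$ and denote its $w$-component by $y_w$. Then $\|y_w\|^2=\|w^0\|^2+\sigma\asymp\sigma$, so $(y_w,\zeta^0)$ lies outside the cone. Its projection is $P(y_w,\zeta^0)=(\theta y_w,\zeta^1)$, where
$$\zeta^1=\frac{\zeta^0+\|y_w\|/\sqrt N}{1+1/N}\lesssim\sqrt{\frac\sigma N},\qquad\theta=\frac{\zeta^1}{\sqrt N\|y_w\|}\lesssim\frac1N.$$
With $\vartheta:=1+n\theta$ we therefore have
\begin{equation}\label{cone}
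1\leq\vartheta\leq2,\qquad(\vartheta-1)\sigma\lesssim\delta,\qquad n\zeta^0\zeta^1\lesssim\delta.
\end{equation}

\emph{Step 3: the rate $r$ and the matrix $\Gamma$.} The even trigonometric polynomial
$$E:=(1-\phi)\big(\vartheta\sigma+M^2\delta+M\alpha\psi\big)$$
has degree less than $2n$ and vanishes at $0$. Hence $E(\tau)=\sum_{k=1}^{2n}e_k(1-\cos k\tau)$ with real coefficients $e_k$, and its mean value is $\bar E=\sum e_k$. By \eqref{fejer},
$$\int_{-\pi}^\pi|E-\vartheta\sigma-M^2\delta|\lesssim\frac{M\alpha}n\leq M\delta.$$
It follows that
\begin{equation}\label{Ebounds}
|e_k|\lesssim\frac{M\alpha}n,\qquad|\bar E-\vartheta\sigma-M^2\delta|\lesssim M\delta,\qquad\int_{-\pi}^\pi|E-\bar E|\lesssim M\delta.
\end{equation}
Define
$$r=\frac{\bar E-\sigma+n\sigma\|m^0\|^2}{1+\|m^0\|^2},\qquad\nu=n\sigma-r,\qquad\gamma_k=-\frac1k\Big(\frac{e_k}{S_k}+\nu\Big),\qquad\Gamma_{kk}=\gamma_k-(1-r)k.$$
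We have $n\sigma\|m^0\|^2\lesssim\sigma n^{-1}\ln n\lesssim\delta$. By \eqref{cone} and \eqref{Ebounds}, the numerator of $r$ is therefore $M^2\delta+O(M\delta)$. For large $M$ we obtain
$$0<r\leq2M^2\delta\leq\frac\alpha2\leq\frac12,\qquad|\nu|\leq n\sigma+\alpha,\qquad\|\Gamma\|\lesssim Mn.$$
This gives the required bounds on $r$ and on the Lipschitz constant of $B$. The definition of $r$ is equivalent to
\begin{equation}\label{tangent}
\nu\big(1+\|m^0\|^2\big)=(n+1)\sigma-\bar E.
\end{equation}

\emph{Step 4: the subgradient that $f_0$ has to provide.} Put
\begin{equation}\label{a0}
a_0:=rx_0-(1-r)\Omega x_0-Bx_0-(1-r)\nabla f_1(y_0).
\end{equation}
Its three components are
$$\big(-(\nu+i\gamma_k)m_k^0\big)_k,\qquad(n+1)w^0-(1-r)\vartheta y_w,\qquad r\zeta^0-(1-r)n\zeta^1.$$
We shall prove that
\begin{equation}\label{cyc}
\ip{a_0}{y_0}>0\qquad\mbox{and}\qquad L(\tau):=\ip{a_0}{y_0-U_\tau y_0}\geq0\quad\forall\tau\in\R.
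\end{equation}
Write $d_k=\big(n+1-(1-r)\vartheta(1+k^2)\big)T_k$, and note that $d_k\geq-\vartheta k^2T_k$. By \eqref{sums}, \eqref{cone} and \eqref{Ebounds},
$$\ip{a_0}{y_0}\geq\sum e_k+\sum d_k-n\zeta^0\zeta^1\geq\bar E-\vartheta\sigma-n\zeta^0\zeta^1=M^2\delta+O(M\delta),$$
which is positive for large $M$. Computing coordinate by coordinate, we find
$$L(\tau)=E(\tau)+\sum d_k(1-\cos k\tau)+F(\tau),\qquad F=F_1-F_2-F_3,$$
where
$$F_1=(n+1)\sum kT_k\sin k\tau,\qquad F_2=\sum\frac{e_k}k\sin k\tau,\qquad F_3=\nu\sum\Big(k+\frac1k\Big)S_k\sin k\tau.$$
By \eqref{sums} and the definition of $E$,
\begin{equation}\label{Lbound}
L\geq(1-\phi)\big(M^2\delta+M\alpha\psi\big)-\vartheta\sigma\phi\cdot(1-\cos N\tau)-|F|.
\end{equation}

Let first $|\tau|\leq1/n$. The first term in \eqref{Lbound} is $\gtrsim M\alpha n^2\tau^2$, and the second one is at most $\sigma N^2\tau^2=\alpha n^2\tau^2$ in absolute value. We have $F(0)=0$, and $F'(0)=0$ by \eqref{tangent}. Moreover,
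$$|F''|\lesssim nN\sigma+Mn\alpha+n|\nu|\lesssim\alpha n^2.$$
So $|F(\tau)|\lesssim\alpha n^2\tau^2$, and $L(\tau)\geq0$ if $M$ is large.

Let now $1/n\leq|\tau|\leq\pi$. The first term in \eqref{Lbound} is $\gtrsim M^2\delta+M\alpha(n\tau)^{-2}$, and the second one is $\lesssim\alpha(n\tau)^{-2}$ in absolute value. Furthermore,
$$|F_1|\lesssim\frac{n\sigma}N\leq\delta,\qquad|F_2(\tau)|=\Big|\int_0^\tau(\bar E-E)\Big|\lesssim M\delta.$$
Since $kS_k=\frac1{n(2n+1)}$ and $|\sum_{k=1}^{2n}\sin k\tau|\leq\pi/|\tau|$, we also have
$$|F_3(\tau)|\lesssim\frac{|\nu|}{n^2|\tau|}\leq\frac\sigma{n|\tau|}+\frac\alpha n\leq\frac\sigma p+\frac{\sigma p}{(n\tau)^2}+\frac\alpha n\leq\delta+\frac\alpha{(n\tau)^2}.$$
Again $L(\tau)\geq0$ if $M$ is large. As $L$ is $2\pi$-periodic, \eqref{cyc} is proved.

\emph{Step 5: the function $f_0$ and the trajectory.} Define the real-valued convex function
$$f_0(z):=\max_{\tau\in\R}\frac{\big(\max\{0,\ip{U_\tau a_0}z\}\big)^2}{2(1-r)\ip{a_0}{y_0}}.$$
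Let $u\geq0$ and $s\in\R$. By \eqref{cyc}, at $z=(1-r)uU_sy_0$ the maximum is attained for $\tau=s$. The gradient at $z$ of the corresponding function is a subgradient of $f_0$, so
\begin{equation}\label{subgr}
uU_sa_0\in\partial f_0\big((1-r)uU_sy_0\big).
\end{equation}
Taking $u=0$ here and in \eqref{equiv} completes the proof of (i). Finally, let
$$x(t):=e^{-rt}U_{(1-r)t}x_0.$$
Then $x(t)+\dot x(t)=(1-r)e^{-rt}U_{(1-r)t}y_0$. By \eqref{equiv}, \eqref{a0} and \eqref{subgr},
$$-\dot x-Bx-\nabla f_1(x+\dot x)=e^{-rt}U_{(1-r)t}a_0\in\partial f_0(x+\dot x).$$
In other words, $x+\dot x=\prox_f(x-Bx)$. This proves (ii).
\end{proof}

\begin{theorem}\label{th-slow}
There is a universal constant $c_1$ with the following property. For all $\eta,\rho,\beta>0$ with $\rho\beta\leq1$ there exist a Euclidean space $\HH$ of dimension at most $1+8\ell$, a real-valued function $f$ and an operator $B$ fulfilling (H), and a point $x_0\neq x^*$ such that the solution of \eqref{syst} satisfies
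$$\|x(t)-x^*\|^2=\|x_0-x^*\|^2\exp(-Ct)\quad\forall t\geq0,\qquad\mbox{where } 0<C\leq c_1R(\ell,\kappa).$$
\end{theorem}

\begin{proof}
Suppose first that both $\ell$ and $\kappa$ exceed a large universal constant, and set
$$n=\lfloor\ell/c_2\rfloor,\qquad\sigma=\frac{3\ell}{n\kappa}\asymp\frac1\kappa,\qquad p=\big\lfloor\min\{n^{1/3},\sigma^{-1/2}\}\big\rfloor.$$
Then Lemma \ref{l-example} applies, and we divide the resulting $f$ and $B$ by $\eta$. The new operator is Lipschitz continuous with constant $c_2n/\eta\leq1/\beta$, and the new sum is strongly monotone with modulus $n\sigma/(3\eta)=\rho$. The trajectory of the lemma solves \eqref{syst} for the new data with step size $\eta$. Since $p^3\leq n$,
$$C=2r\leq\frac{4c_2\sigma}p\lesssim\frac1\kappa\max\{\ell^{-1/3},\kappa^{-1/2}\}=R(\ell,\kappa).$$

If $\ell$ or $\kappa$ is bounded by a universal constant, then $\min\{1,\ell/\kappa\}\lesssim R(\ell,\kappa)$. In this case we take $\HH=\R$, $f(x)=\frac\rho2x^2$, $B=0$ and $x_0=1$, for which $C=2\eta\rho/(1+\eta\rho)\leq2\min\{1,\ell/\kappa\}$.
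\end{proof}

Theorems \ref{th-rate} and \ref{th-slow} together prove \eqref{main}.

\begin{remark}\label{rem-split}
Let $\kappa$ be large and $\ell\geq\kappa^{3/2}$. The inclusion constructed in Theorem \ref{th-slow} can be split in two ways:
$$0\in\partial f_0(x)+(\nabla f_1+B)x\qquad\mbox{and}\qquad0\in\partial(f_0+f_1)(x)+Bx.$$
In both, the forward operator is monotone and $\frac2\beta$-Lipschitz continuous. In the first splitting it is $\rho$-strongly monotone, so by Remark \ref{rem-one} every trajectory converges with exponent at least $\frac12$. The second splitting has, for the same step size, a trajectory with exponent $O(\kappa^{-3/2})$. Treating a smooth convex term implicitly instead of explicitly can thus slow the system down by a factor of order $\kappa^{3/2}$.
\end{remark}

\begin{remark}
No linear example in finite dimension shows this loss. Let $\partial f$ be a symmetric positive semidefinite matrix $A$, and let $B$ be a matrix. If $s$ is an eigenvalue of the vector field in \eqref{syst}, with complex unit eigenvector $v$, then $s+\eta(1+s)v^*Av+\eta v^*Bv=0$. Since $v^*Av+\re v^*Bv\geq\max\{\rho,v^*Av\}$, we obtain
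$$-\re s=\frac{\eta(v^*Av+\re v^*Bv)}{1+\eta v^*Av}\geq\frac{\eta\rho}{1+\eta\rho}.$$
\end{remark}

\begin{remark}
In the middle range $1\leq\ell\leq\kappa^{3/2}$ our two bounds differ by a factor of at most order $\ln^{2/3}(e\ell)$, and we do not know whether this factor can be removed. The examples depend on the step size, and their dimension grows with $\ell$. The worst-case exponent in a fixed dimension is not determined here.
\end{remark}

\end{document}
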